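# A Short Proof of Practical Safety for Sampled-Data Systems with Coercive Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier functions for sampled-data systems are often designed with an approximate discrete time model. Taylor, Dorobantu, Cosner, Yue, and Ames showed that if the model is one-step consistent and the barrier functions are uniformly Lipschitz and coercive, then fast sampling keeps the sampled state arbitrarily close to the safe set. We give a short proof that replaces their three cases by one argument, with one threshold and one Lipschitz estimate. The invariant set is a superlevel set enlarged by the one-step model error. Like the original proof, ours uses coercivity on the whole state space. The original statement assumes coercivity only near the safe set, and we show by example that it is false in that form. Under those local hypotheses, the same short argument gives a necessary and sufficient condition for the conclusion.

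## I. Introduction

A digital controller holds its input constant between samples, and the resulting state transition is rarely known in closed form. Safety is therefore certified for a model of the transition, and the certificate must be transferred to the true system. This note concerns how little is needed for that transfer.

Control Barrier Functions certify safety in continuous time [1] and in discrete time [2]. Sampling can be handled by tightening the continuous time condition [3]. Alternatively, one may design with an approximate discrete time model, as Nešić, Teel, and Kokotović did for stabilization [4]. Taylor, Dorobantu, Cosner, Yue, and Ames [5] brought this approach to safety. Their main result, [5, Theorem 3], derives *practical safety* of the exact system from a barrier function for a consistent model. Its proof, the only one we know, shows that a superlevel set is invariant by splitting it into three regions and using two thresholds.

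Related results come from input-to-state safety, where disturbances are absorbed by passing to a larger superlevel set [6]. In discrete time with a linear comparison function this takes one line [7, Proposition 2], but that argument relies on a monotonicity which general comparison functions lack. Bahati, Ong, and Ames [8] obtain practical safety for sampled Lipschitz controllers that satisfy a continuous time barrier condition. Their bound on the sample period has the same form as the second inequality in (9) below. They also observe that superlevel sets may stray far from the safe set, and exclude this by assumption. Treating the inside and outside of a level set differently is standard in discrete time input-to-state stability [9], [10], as is the use of Minkowski sums in robust invariance [11].

In this note we change the invariant set. We ask that the model's *prediction* remain in a superlevel set, and let the true state lie within one model error of that set. Sections II and III recall the framework of [5]. Section IV contains the short proof, with coercivity imposed on the whole state space, which is how the proof in [5] uses it.

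The definition in [5] imposes coercivity only near the safe set. With that wording the theorem is false, so it cannot be proved verbatim. Section V gives a counterexample and then identifies exactly which systems satisfying the printed hypotheses are practically safe. The main proof appears in Section IV and the remaining ones in the appendix. No result from the literature is used in any of them.

## II. Sampled-Data Control

Consider the control-affine system:

$$\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf g(\mathbf x)\mathbf u, \tag{1}$$

with $\mathbf x\in\mathbb R^n$ and $\mathbf u\in\mathbb R^m$. Let $\mathcal Z\subseteq\mathbb R^n\times\mathbb R^m$ be open, and let $\mathcal X$ be its projection onto $\mathbb R^n$. For each $(\mathbf x,\mathbf u)\in\mathcal Z$, we assume that (1) with constant input $\mathbf u$ has a unique solution $\boldsymbol\varphi$ on $[0,T_{\max}]$ starting at $\mathbf x$. For a sample period $h\in I=(0,T_{\max}]$, the *exact map* is $\mathbf F^e_h(\mathbf x,\mathbf u)=\boldsymbol\varphi(h)$. The phrase "for small $h$" means for all $h\in(0,h^*)$, for some $h^*\in I$.

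A family of controllers $\mathbf k_h:\mathcal X\to\mathbb R^m$ is *admissible* if, for small $h$ and every $\mathbf x\in\mathcal X$, the pair $(\mathbf x,\mathbf k_h(\mathbf x))$ lies in $\mathcal Z$ and its solution stays in $\mathcal X$ on $[0,h]$. Given such a family and any family of models $\mathbf F_h:\mathcal Z\to\mathbb R^n$, we write the exact and approximate closed-loop maps as:

$$\mathbf E_h(\mathbf x)=\mathbf F^e_h(\mathbf x,\mathbf k_h(\mathbf x)),\qquad \mathbf A_h(\mathbf x)=\mathbf F_h(\mathbf x,\mathbf k_h(\mathbf x)). \tag{2}$$

Admissibility gives $\mathbf E_h(\mathcal X)\subseteq\mathcal X$ for small $h$.

Comparison functions are continuous, strictly increasing, and zero at zero. Those of class $\mathcal K_\infty$ are defined on $[0,\infty)$ and unbounded. Those of class $\mathcal K^e$ are defined on an open interval containing zero.

**Definition 1** (*One-Step Consistency*). The family $\{\mathbf A_h\}$ is *one-step consistent* with $\{\mathbf E_h\}$ over $S\subseteq\mathcal X$ if there is a $\rho\in\mathcal K_\infty$ such that, for small $h$ and all $\mathbf x\in S$:

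$$\|\mathbf E_h(\mathbf x)-\mathbf A_h(\mathbf x)\|\le h\rho(h). \tag{3}$$

## III. Sampled-Data Barrier Functions

We now recall the safety property and its certificate. Fix a nonempty set $\mathcal C\subseteq\mathcal X$, and let $d_{\mathcal C}$ be the distance to $\mathcal C$. With $\overline B_r$ the closed ball of radius $r$ and $\oplus$ the Minkowski sum, put:

$$\mathcal N_r=\mathcal X\cap(\mathcal C\oplus\overline B_r).$$

**Definition 2** (*Practical Safety*). The family $\{\mathbf E_h\}$ is *practically safe* with respect to $\mathcal C$ if, for each $R>0$ and for small $h$ (depending on $R$), there is a set $\mathcal C_h$ with $\mathcal C\subseteq\mathcal C_h\subseteq\mathcal N_R$ that is forward invariant, meaning $\mathbf E_h(\mathcal C_h)\subseteq\mathcal C_h$.

**Definition 3** (*Sampled-Data Barrier Functions*). Functions $s_h:\mathcal X\to\mathbb R$ form a *family of Sampled-Data Barrier Functions (SD-BFs)* on $\mathcal C$ for $\{\mathbf A_h\}$ if there are $h^*\in I$, $\alpha\in\mathcal K^e$, and $\varepsilon,M>0$ such that, for all $h\in(0,h^*)$:

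$$s_h>0\ \text{ on }\operatorname{Int}(\mathcal C),\qquad s_h=0\ \text{ on }\mathcal X\cap\partial\mathcal C,\qquad s_h<0\ \text{ on }\mathcal X\setminus\mathcal C, \tag{4}$$

$$h\alpha(s_h(\mathbf x))\le s_h(\mathbf x)\qquad\text{for all }\mathbf x\in\mathcal C, \tag{5}$$

$$|s_h(\mathbf x)-s_h(\mathbf y)|\le M\|\mathbf x-\mathbf y\|\qquad\text{for all }\mathbf x,\mathbf y\in\mathcal N_\varepsilon, \tag{6}$$

$$s_h(\mathbf A_h(\mathbf x))\ge s_h(\mathbf x)-h\alpha(s_h(\mathbf x))\qquad\text{for all }\mathbf x\in\mathcal X. \tag{7}$$

The family is *coercive on* $\mathcal D\subseteq\mathcal X$ if for each $\eta>0$ there is a $\delta>0$ such that, for all $\mathbf x\in\mathcal D$ and $h\in(0,h^*)$:

$$d_{\mathcal C}(\mathbf x)>\eta\implies s_h(\mathbf x)<-\delta. \tag{8}$$

*Remark 1.* As in [5], both sides of (7) are understood to be defined, so $\mathbf A_h(\mathbf x)\in\mathcal X$. Decreasing $\delta$ preserves (8), so we always take $-\delta$ in the domain of $\alpha$.

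*Remark 2.* In [5, Definition 6], coercivity on $\mathcal N_\varepsilon$ is part of the definition. However, the proof of [5, Theorem 3] asserts, just after its equation (17), that *every* $\mathbf x\in\mathcal X$ with $s_h(\mathbf x)\ge-\delta$ is within the prescribed distance of $\mathcal C$. That assertion is coercivity on $\mathcal X$. We treat $\mathcal D=\mathcal X$ in Section IV and $\mathcal D=\mathcal N_\varepsilon$ in Section V.

## IV. Practical Safety

The following is [5, Theorem 3], with coercivity in the form that its original proof uses.

**Theorem 1.** *Let $\{\mathbf k_h\}$ be a family of admissible controllers, and suppose that:*

1. *There is a family of SD-BFs on $\mathcal C$ for $\{\mathbf A_h\}$ that is coercive on $\mathcal X$.*
2. *For some $\varepsilon'>0$, the family $\{\mathbf A_h\}$ is one-step consistent with $\{\mathbf E_h\}$ over $\mathcal N_{\varepsilon'}$.*

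*Then $\{\mathbf E_h\}$ is practically safe with respect to $\mathcal C$.*

*Proof.* It suffices to consider $0<R\le\min\{\varepsilon,\varepsilon'\}$. Take $\delta$ from (8) with $\eta=R/2$. Since $\alpha(-\delta)<0$, for small $h$ the hypotheses apply and:

$$h\rho(h)<R/2,\qquad M\rho(h)\le-\alpha(-\delta). \tag{9}$$

Fix such an $h$ and define:

$$\Omega=\{\mathbf y\in\mathcal X\mid s_h(\mathbf y)\ge-\delta\},\qquad \mathcal C_h=\mathcal X\cap\big(\Omega\oplus\overline B_{h\rho(h)}\big). \tag{10}$$

By (8) we have $d_{\mathcal C}\le R/2$ on $\Omega$, so $d_{\mathcal C}<R$ on $\mathcal C_h$. Thus $\mathcal C\subseteq\Omega\subseteq\mathcal C_h\subseteq\mathcal N_R$, and (3) and (6) hold on $\mathcal C_h$.

Let $\mathbf x\in\mathcal C_h$ and $t=s_h(\mathbf x)$. As $\mathbf x$ is within $h\rho(h)$ of a point of $\Omega$, (6) and (9) give:

$$t\ge-\delta-Mh\rho(h)\ge-\delta+h\alpha(-\delta). \tag{11}$$

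Suppose that $s_h(\mathbf A_h(\mathbf x))<-\delta$. Then (7) gives:

$$t<-\delta+h\alpha(t). \tag{12}$$

By (4) and (5), this forces $t<0$. Inserting $t<0$ in the right side of (12) gives $t<-\delta$. Inserting $t<-\delta$ gives $t<-\delta+h\alpha(-\delta)$, which contradicts (11).

Hence $\mathbf A_h(\mathbf x)\in\Omega$, and (3) places the state $\mathbf E_h(\mathbf x)\in\mathcal X$ in $\mathcal C_h$. $\blacksquare$

*Remark 3.* The proof in [5] makes $\Omega$ itself invariant. Every state of $\Omega$ must then have a prediction with $Mh\rho(h)$ to spare. The gain $-h\alpha(t)$ in (7) vanishes as $t$ rises to $0$, so states near $\mathcal C$ and states farther away need separate arguments. Separating them takes a second use of coercivity and a lower bound on $s_h$ in terms of $d_{\mathcal C}$.

With the set (10), a prediction needs nothing to spare. A gain is required only from states outside $\Omega$, where it is automatically at least $-h\alpha(-\delta)$. Moreover, $s_h$ is never evaluated at $\mathbf E_h(\mathbf x)$, so we need not first check that this point lies in the region where (6) holds.

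*Remark 4.* The proof does not require $\mathcal C$ to be compact, the controllers to be continuous, or $t\mapsto t-h\alpha(t)$ to be monotone. The last property, on which the linear argument of [7] rests, fails for every $h>0$ if $\alpha(t)=-\sqrt{-t}$ for $t<0$.

## V. Local Coercivity & Counterexample

We turn to the hypotheses as printed in [5], which are those of Theorem 1 with coercivity assumed only on $\mathcal N_\varepsilon$. We call these the *local hypotheses*. They allow $s_h$ to approach zero again far from $\mathcal C$, so that a controller can satisfy (7) by jumping there.

**Proposition 1.** *The local hypotheses do not imply practical safety, even for a system with affine dynamics, its forward Euler model, a halfspace $\mathcal C$, and a smooth barrier function independent of $h$.*

Such jumps are the only obstruction. Let $\mathcal R_h=\bigcup_{k\ge0}\mathbf E_h^k(\mathcal C)$ denote the set of states that the exact closed loop reaches from $\mathcal C$.

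**Theorem 2.** *Under the local hypotheses, $\{\mathbf E_h\}$ is practically safe with respect to $\mathcal C$ if and only if there is a $c>0$ such that, for small $h$:*

$$\mathbf x\in\mathcal R_h\cap\mathcal N_c\ \text{ and }\ s_h(\mathbf A_h(\mathbf x))\ge-c\quad\implies\quad\mathbf A_h(\mathbf x)\in\mathcal N_\varepsilon. \tag{13}$$

Sufficiency is the proof of Theorem 1 with the two copies of $\mathcal X$ in (10) replaced by $\mathcal N_\varepsilon$ and $\mathcal R_h$. Since (13) is also necessary, the short argument covers every instance in which the conclusion of the printed theorem is true. In particular, the printed theorem holds for compact safe sets and bounded inputs:

**Corollary 1.** *Assume the local hypotheses. Suppose that $\mathcal C$ is compact, that $\mathbf f$ and $\mathbf g$ are continuous on $\mathcal X$, and that for some $c>0$ the controllers $\mathbf k_h$ are bounded on $\mathcal N_c$ uniformly for small $h$. Then $\{\mathbf E_h\}$ is practically safe with respect to $\mathcal C$.*

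## VI. Conclusion

Enlarging a superlevel set by the one-step model error reduces the practical safety theorem of [5], with coercivity on the whole state space, to the two incompatible inequalities (11) and (12). With coercivity only near the safe set the theorem can fail, and the same argument shows that it holds exactly when (13) does. As in [5], these guarantees concern the state at sample times.

## Appendix

### A. Proof of Proposition 1

Take $\mathcal Z=\mathbb R^2\times\mathbb R$, $T_{\max}=1$, the Euclidean norm, and the system:

$$\dot x_1=x_2+u,\qquad \dot x_2=1.$$

Every family of controllers is admissible. The Euler and exact maps are:

$$\mathbf F_h(\mathbf x,u)=\big(x_1+h(x_2+u),\ x_2+h\big),\qquad \mathbf F^e_h(\mathbf x,u)=\mathbf F_h(\mathbf x,u)+(h^2/2,\ 0),$$

so (3) holds on all of $\mathbb R^2$ with $\rho(h)=h/2$. Choose:

$$\mathcal C=\{\mathbf x\mid x_1\le0\},\qquad s_h(\mathbf x)=s(\mathbf x)=\frac{-x_1}{1+x_1^2},\qquad \alpha(t)=t,$$

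with $\varepsilon=M=1$ and $h^*=1/2$. Conditions (4) and (5) are immediate, and (6) holds because $\|\nabla s\|\le1$. If $\mathbf x\in\mathcal N_1$ and $d_{\mathcal C}(\mathbf x)>\eta$, then $\eta<x_1\le1$ and $s(\mathbf x)\le-x_1/2<-\eta/2$. The family is therefore coercive on $\mathcal N_\varepsilon$.

Define:

$$k_h(\mathbf x)=-x_2+\frac{\psi(x_1)-x_1}{h},\qquad \psi(x_1)=\begin{cases}x_1,&x_1\le0,\\ 2(x_1+1/x_1),&x_1>0.\end{cases}$$

These controllers are discontinuous and unbounded, which the hypotheses permit. They give $\mathbf A_h(\mathbf x)=(\psi(x_1),\,x_2+h)$. If $x_1\le0$, then $s(\mathbf A_h(\mathbf x))=s(\mathbf x)\ge(1-h)s(\mathbf x)$. If $x_1>0$, then $s(\mathbf x)<0$, and for $h<1/2$:

$$s(\mathbf A_h(\mathbf x))>-\frac1{\psi(x_1)}=\frac{s(\mathbf x)}2\ge(1-h)s(\mathbf x).$$

Thus (7) holds, and all of the local hypotheses are met.

Start the exact closed loop at the origin, which lies in $\mathcal C$. After one step $x_1=h^2/2$, and after two steps $x_1>\psi(h^2/2)>4/h^2$. Hence, for every $h<1/2$, no forward invariant set containing $\mathcal C$ lies in $\mathcal N_1$. $\blacksquare$

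### B. Proof of Theorem 2

*Sufficiency.* Let $0<R\le\min\{\varepsilon,\varepsilon',c\}$, and take $\delta\le c$ from (8) with $\eta=R/2$. Fix $h$ small enough that the hypotheses, (9), and (13) hold. Define:

$$\Omega=\{\mathbf y\in\mathcal N_\varepsilon\mid s_h(\mathbf y)\ge-\delta\},\qquad \mathcal C_h=\mathcal R_h\cap\big(\Omega\oplus\overline B_{h\rho(h)}\big).$$

Coercivity on $\mathcal N_\varepsilon$ gives $d_{\mathcal C}\le R/2$ on $\Omega$. Both sets therefore lie in $\mathcal N_R$, and both contain $\mathcal C$.

Let $\mathbf x\in\mathcal C_h$. Then (11) holds as before, and (12) is again impossible, so $s_h(\mathbf A_h(\mathbf x))\ge-\delta\ge-c$. Since $\mathbf x\in\mathcal R_h\cap\mathcal N_c$, condition (13) gives $\mathbf A_h(\mathbf x)\in\mathcal N_\varepsilon$, and so $\mathbf A_h(\mathbf x)\in\Omega$. Finally, $\mathbf E_h(\mathbf x)\in\mathcal R_h$, and (3) gives $\mathbf E_h(\mathbf x)\in\mathcal C_h$.

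*Necessity.* Put $c=\min\{\varepsilon/2,\varepsilon'\}$. Practical safety with $R=c$ gives $\mathcal R_h\subseteq\mathcal N_c$ for small $h$. For $\mathbf x\in\mathcal R_h$, both $\mathbf x$ and $\mathbf E_h(\mathbf x)$ then lie in $\mathcal N_c$. Once $h\rho(h)\le\varepsilon/2$, the bound (3) yields $\mathbf A_h(\mathbf x)\in\mathcal N_\varepsilon$. $\blacksquare$

### C. Proof of Corollary 1

Since $\mathcal X$ is open and $\mathcal C$ is compact, we may decrease $c$ so that $c\le\min\{\varepsilon/3,\varepsilon'\}$ and the compact set $K=\mathcal C\oplus\overline B_{2c}$ lies in $\mathcal X$. Let $L$ bound $\|\mathbf f(\mathbf z)+\mathbf g(\mathbf z)\mathbf k_h(\mathbf x)\|$ for all $\mathbf z\in K$, $\mathbf x\in\mathcal N_c$, and small $h$. Take $h$ small enough that also $Lh<c$ and $h\rho(h)\le c$.

Let $\mathbf x\in\mathcal N_c$, and consider the solution from $\mathbf x$ with input $\mathbf k_h(\mathbf x)$. If it first reached distance $c$ from $\mathbf x$ at a time $\tau\le h$, it would lie in $K$ on $[0,\tau]$, giving the contradiction $c\le L\tau<c$. Hence $\mathbf E_h(\mathbf x)\in\mathcal N_{2c}$, and (3) gives $\mathbf A_h(\mathbf x)\in\mathcal N_{3c}\subseteq\mathcal N_\varepsilon$. Thus (13) holds and Theorem 2 applies. $\blacksquare$
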